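# The cost of a shared intercept in two-level monotonic multistage recommender systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multistage recommender system predicts, for each pair of stages in a chain of events, whether a user who has reached the earlier stage will reach the later one. Dai, Shen and Pan make these predictions consistent with one another through an additive latent factor model whose intercept is shared by all stage pairs. Their error bound is proportional to the number $K$ of factors. We show that $K$ may have to be very large even when each pairwise Bayes rule needs only a bounded number of factors. With $n$ users, $n$ items and $T=O(\log n)$ stages, there are chains whose pairwise rules have sign-rank at most three, yet every additive representation, even with signed factors, has $K=2^{\Omega(T)}=n^{\Omega(1)}$. For nonnegative factors and any $\varepsilon>0$, there are chains with $T\le\varepsilon\log n$ and sign-rank depending only on $\varepsilon$ on which the regret is at least $n^{-\varepsilon}/K$ for all $K\le n^{1-\varepsilon}$. This range is nearly optimal, since $n(T+1)$ factors always suffice. On the same chains, fitting the stage pairs separately and sorting the predictions is consistent and has regret $O(\log^3 n/n)$. We also prove a superpolylogarithmic bound for two stages, for nonnegative factors of limited numerical range.

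## 1 Introduction

Feedback in a recommender system often forms a monotonic chain: a user must view an article before liking it, and like it before following it. A chain with $T$ stages poses $T(T+1)/2$ prediction problems, one for each present stage $s$ and subsequent stage $t$. The answers should agree. A user predicted to pass from $s$ to $t$ should also be predicted to pass every part of that interval.

Dai, Shen and Pan (2021) call this requirement two-level monotonicity. They enforce it by using scores of the form
$$f^{st}=h^0-\sum_{r=s+1}^{t}h^r,\qquad h^0,\dots,h^T\ge0, \tag{1}$$
where the user-by-item matrices $h^r$ are built from $K$ nonnegative latent factors. With $\Lambda$ user and item features, their model has $(\Lambda+T)K$ parameters. They compare this with $\Lambda KT(T+1)/2$ for a standard method, which treats each stage pair separately, and with $\Lambda KT$ for an ordinal method, which treats each present stage separately.

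That comparison uses the same $K$ for all three methods. Their Lemma 1 shows that the Bayes rule has the form (1), but gives no bound on its rank. Their Theorem 1 assumes that $K$ factors suffice. We ask whether this assumption can be replaced by the one the standard method needs, namely that each pairwise Bayes rule has few factors. It cannot, and the loss can be almost as large as possible.

### 1.1 Literature review and our contributions

Recommendation on monotonic behavior chains was studied by Wan and McAuley (2018). The number of factors needed for a single binary rule is its sign-rank (Paturi and Simon, 1986), which Srebro, Alon and Jaakkola (2004) connected to generalization in collaborative prediction.

We will see that (1) forces certain sign matrices to be approximated by ratios of low-rank matrices with the common denominator $h^0$. Two lines of work bear on such ratios.

First, Hatami, Hosseini and Lovett (2022) and Ahmed, Cheung, Hatami and Sareen (2024) found matrices of sign-rank three with polynomially small discrepancy. Their results handle a constant denominator, and our basic matrices and Fourier estimate are variants of theirs. A learned denominator is harder to handle, because it can be tiny on exactly the entries that witness small discrepancy.

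Second, approximation by a low-rank ratio implies that intersections have low sign-rank, by the argument of Beigel, Reingold and Spielman (1995). Improving on Bun, Mande and Thaler (2019), Bun and Juvekar (2026) showed that intersection can raise sign-rank from $d$ to $2^{\Omega(d)}$, for matrices of order $n=2^{\Theta(d^2)}$. This gives the strongest earlier bound for our question that we know of. It yields $K\ge\exp(\Omega(\sqrt{\log n}))$ when $d$ grows like $\sqrt{\log n}$, and a constant when $d$ is fixed. Ratios with nonnegative factors also appear in the postselection models of Göös, Pitassi and Watson (2018).

In all of our results the sign-rank is fixed.

- With sign-rank three, the additive form can require a number of factors exponential in $T$, and polynomial in $n$ when $T$ is of order $\log n$. The factors may have either sign (Theorem 1).
- With nonnegative factors and $O(\log n)$ stages, the bound is $n^{1/3}$ up to logarithms at sign-rank three, and $n^{1-\varepsilon}$ at a larger constant sign-rank. It comes with a lower bound on regret (Theorem 2 and Corollary 1).
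- With two stages, sign-rank three and nonnegative factors, $K\log Q$ must be at least $\exp(c(\log n)^{1/3})$, where the nonzero user coordinates lie in $[1/Q,Q]$ (Theorem 3).

Two-level monotonicity itself is not the cause. With equal stage weights it can be imposed on any predictor without increasing the risk (Lemma 3).

## 2 Additive scores on a monotonic chain

### 2.1 Two-level monotonicity and the additive form

There are $n$ users and $n$ items. For each cell $(i,j)$ we observe signs $1=Y^0_{ij}\ge Y^1_{ij}\ge\dots\ge Y^T_{ij}$, independently across cells. Put $\pi^t_{ij}=\mathbb P(Y^t_{ij}=1)$. For $s<t$, the Bayes rule is $\bar\phi^{st}_{ij}=\operatorname{sign}(2\pi^t_{ij}-\pi^s_{ij})$.

The sign-rank of a sign matrix is the least rank of a real matrix with those signs. We call a chain **$d$-simple** if

- every $\bar\phi^{st}$ has sign-rank at most $d$, and
- all $\pi^t_{ij}$ are positive, with $|\pi^t_{ij}/\pi^s_{ij}-1/2|\ge1/10$ for $s<t$.

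A score $f$ is *correct* at a cell if $f^{st}_{ij}\bar\phi^{st}_{ij}>0$ for all $s<t$. It is a *Bayes score* if it is correct at every cell. Its regret, with unit stage weights, is
$$\operatorname{reg}(f)=\frac1{n^2}\sum_{i,j}\sum_{s<t}|2\pi^t_{ij}-\pi^s_{ij}|\;\mathbb I\big(f^{st}_{ij}\bar\phi^{st}_{ij}\le0\big).$$
This equals the excess multistage error of Dai, Shen and Pan when $f$ has no zero entries, and is at most that excess otherwise. A rule is *two-level monotonic* if, at each cell, the intervals $[s,t]$ with a positive prediction are closed under taking subintervals.

Let $\mathcal A_K$ be the class of scores (1) with
$$h^r_{ij}=\langle a_i,b^r_j\rangle,\qquad a_i,b^r_j\in\mathbb R^K.$$
Let $\mathcal A_K^+$ be the subclass in which these vectors are nonnegative. The model $\mathcal F_K$ of Dai, Shen and Pan further requires $b^r_j=b_j\circ\mathbf q_r$ with $\mathbf q_0=\mathbf 1$. Hence, whatever covariates are used to build the factors,
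$$\mathcal F_K\subset\mathcal A_K^+\subset\mathcal A_K .$$
If each $h^r$ has its own factorization of rank $K$, the score lies in $\mathcal A_{(T+1)K}$.

For upper bounds and parameter counts we take user and item identifiers as the covariates, so $\Lambda=2n$. Every $d$-simple chain has the Bayes score given by $h^0=\log2$ and $h^r=\log(\pi^{r-1}/\pi^r)$. This score lies in $\mathcal F_{n(T+1)}$. Indeed, for small $\delta>0$, use $n$ factors for each of the nonnegative matrices $\delta h^1,\dots,\delta h^T$ and $h^0-\delta\sum_{r\ge1} h^r$, and let $\mathbf q_r$ be $1/\delta$ on the $r$th group and zero elsewhere.

### 2.2 Chains built from sign matrices

Given $n\times n$ sign matrices $S_1,\dots,S_L$, we define a chain with $L$ blocks of five stages. In block $l$, each of the first four stages is passed with conditional probability $0.9$ if $S_l(i,j)=1$, and $0.6$ otherwise. The fifth stage is passed with conditional probability $1/4$. For a score (1), put
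$$H=h^0,\qquad P_l=\sum_{r=5l-4}^{5l-1}h^r,\qquad F_l=3H-2P_l .$$

**Lemma 1.** *If each $S_l$ has sign-rank at most $d$, this chain is $d$-simple and $|2\pi^t_{ij}-\pi^s_{ij}|\ge32^{-L}/5$. At every cell where a score (1) is correct,*
$$0\le P_l<4H,\qquad H<S_lF_l<5H\qquad(1\le l\le L). \tag{2}$$

Thus the ratios $F_l/H$ approximate the $S_l$ within a constant factor, and they share one denominator.

We now define the sign matrices. Fix $k\ge1$ and put $q=\lceil k/2\rceil$. For an integer $M\ge q(q+1)$, let
$$N=8kM^2,\qquad p=M/N,\qquad X=[M]^k\times[N].$$
For $x=(\xi,u)$ and $y=(\eta,v)$ in $X$, define
$$z(x,y)=u-v+\langle\xi,\eta\rangle,\qquad S(x,y)=\operatorname{sign}\prod_{e=1}^q\big(eqM-\tfrac12-z(x,y)\big).$$
When $k=1$, this rule thresholds the sum of a user effect, an item effect and one product of latent variables.

We also need a test kernel. Let $\psi$ be $M^{1-q}$ times the $q$-fold convolution of the indicator of $\{0,\dots,M-1\}$, and set
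$$g(z)=2^{-q}\sum_{e=0}^q(-1)^e\binom qe\psi(z-eqM),\qquad G(x,y)=g(z(x,y)).$$

For a finite square matrix $V$, we write $\|V\|$ for its spectral norm divided by its number of rows. This norm is multiplicative under tensor products and is at most $\max|V|$.

**Lemma 2.**

*(a) $S$ has sign-rank at most $(k+2)^q$, and $SG=|G|\le1$ entrywise. The function $g$ is supported in $[0,q(q+1)M)$ and satisfies $\sum_z|g(z)|=M$. Every row and column of $|G|$ has mean at most $p$. For at least three quarters of the columns $y$, called regular, $z(x,y)$ takes each integer value in $[0,q(q+1)M)$ on exactly a fraction $1/N$ of the rows $x$.*

*(b) $\|G\|\le CpM^{-k/2}$, where $C$ depends only on $k$.*

*(c) Let $k=1$. For each $\xi$, let $\gamma_\xi$ be the difference of the uniform distributions on two integer intervals of length at least $M$ that lie in a common interval of length $W$. Then the matrix $\gamma_\xi(z(x,y))$ has spectral norm at most $C\sqrt W$, where $C$ is absolute.*

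### 2.3 Connection with the standard and ordinal methods

These chains are easy for both competing methods.

**Lemma 3.**

*(a) There is an estimator, two-level monotonic for every sample, whose expected regret on every $d$-simple chain is at most $CT^2d\log n/n$.*

*(b) In the chain of Lemma 1, fix a present stage $s$. All the rules $\bar\phi^{st}$ with $t>s$ are the signs of a single score in $\mathcal F_{4d}$.*

The estimator in (a) minimizes the empirical error for each stage pair and then sorts the predictions. Sorting is a form of monotone rearrangement (Chernozhukov, Fernández-Val and Galichon, 2009). As in the theory of Dai, Shen and Pan, the minimization is global, and we make no claim about running time.

## 3 Theory

The first result concerns the additive form itself.

**Theorem 1.** *There are absolute constants $L_0$ and $C_0$ with the following property. For all $L\ge L_0$ and $n\ge C_0^L$, there is a $3$-simple chain with $T=5L$ stages for which $\mathcal A_K$ contains a Bayes score only if*
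$$K\ge1.07^{L}.$$
*In particular, $L=\lfloor\log n/\log C_0\rfloor$ gives $K\ge n^{c}$ for an absolute $c>0$.*

For nonnegative factors we obtain explicit exponents and a bound on approximate representation.

**Theorem 2.** *For each $k\ge1$ there is a constant $C_k$ with the following property. Fix an integer $B\ge1$ and let $d=(k+2)^{B\lceil k/2\rceil}$. There is $c=c(k,B)>0$ such that, for all large $n$, some $d$-simple chain with $T=5\lceil C_kB^{-1}\log n\rceil$ stages satisfies*
$$\inf_{f\in\mathcal A^+_K}\operatorname{reg}(f)\ \ge\ \frac{c\,n^{-2/(k+2)-4C_k/B}}{K\log n}\qquad\text{for all }K\le\frac{c\,n^{k/(k+2)}}{\log^5n}.$$

With $B=1$, a nonnegative Bayes score needs $\Omega(n^{1/3}/\log^5n)$ factors at sign-rank three and $\Omega(n^{1/2}/\log^5n)$ at sign-rank four. Choosing first $k$ and then $B$ large gives the following.

**Corollary 1.** *For each $\varepsilon\in(0,1)$ there is $d=d(\varepsilon)$ such that, for all large $n$, some $d$-simple chain with $T\le\varepsilon\log n$ stages satisfies*
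$$\inf_{f\in\mathcal A_K^+}\operatorname{reg}(f)\ge n^{-\varepsilon}/K\qquad\text{for all }K\le n^{1-\varepsilon}.$$

The exponent of $K$ cannot exceed one, because $\mathcal F_{n(T+1)}$ contains a Bayes score. Table 1 compares the methods.

| Method | Forward monotonicity | Backward monotonicity | Factors | Parameters |
|---|---|---|---|---|
| Standard | no | no | $d$ per stage pair | $O(n\log^2n)$ |
| Standard, then sorted | yes | yes | $d$ per stage pair | $O(n\log^2n)$ |
| Ordinal | yes | no | $4d$ per present stage | $O(n\log n)$ |
| Additive model $\mathcal F_K$ | yes | yes | more than $n^{1-\varepsilon}$ | more than $n^{2-\varepsilon}$ |

*Table 1: Cost of representing the Bayes rule of the chain in Corollary 1. Forward and backward monotonicity are monotonicity in $t$ and in $s$, respectively.*

In its fast-rate case, Theorem 1 of Dai, Shen and Pan gives regret of order $K/n$ up to logarithms, provided $\mathcal F_K$ contains a Bayes score. On our chain that guarantee is no better than $n^{-\varepsilon}$. Allowing an approximation error would not close the gap, since Corollary 1 implies
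$$\inf_{f\in\mathcal F_K}\operatorname{reg}(f)+K/n\ \ge\ n^{-(1+\varepsilon)/2}\qquad\text{for every }K.$$
The sorted standard method has regret $O(\log^3n/n)$.

The polynomial bounds above use a number of stages of order $\log n$. A weaker separation holds with two stages, as in the view–like–follow example.

**Theorem 3.** *There is an absolute $c>0$ such that, for all large $n$, some $3$-simple chain with $T=2$ has the following property. If a Bayes score in $\mathcal A_K^+$ has all nonzero coordinates of the $a_i$ in $[1/Q,Q]$, where $Q\ge2$, then*
$$K\log Q\ge\exp\big(c(\log n)^{1/3}\big).$$
*The three pairwise Bayes rules of this chain are identical.*

For example, suppose a Bayes score in $\mathcal F_K$ has $|f|\ge1$ everywhere and all parameters at most $J\ge1$. Setting user coordinates below $1/(4KJ^2)$ to zero preserves its signs, so Theorem 3 applies with $Q=4KJ^2$. We do not know whether a polynomial bound holds for two stages and fixed sign-rank.

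All of these are worst-case results. They leave intact the advantage of the additive model on data for which a small $K$ suffices.

## Technical Proofs

**Proof of Lemma 1.** An interval containing the fifth stage of a block is passed with probability at most $1/4$. Any other interval has length one to four and lies in a single block $l$. It is passed with probability $0.9$, $0.81$, $0.729$ or $0.6561$ if $S_l=1$, and with probability $0.6$, $0.36$, $0.216$ or $0.1296$ if $S_l=-1$. So each Bayes rule is constant or equals some $S_l$, and the margin condition holds. A whole block is passed with probability at least $0.1296/4>1/32$, which gives the bound on $|2\pi^t-\pi^s|$.

At a correct cell, $0\le h^r<H$ for each of the first four stages of a block. Hence $H>0$ and $0\le P_l<4H$. If $S_l=1$, the interval of length four is positive, so $P_l<H$. If $S_l=-1$, both halves of that interval are negative, so $P_l>2H$. These inequalities give (2). ∎

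**Proof of Lemma 2.** (a) Each factor in the definition of $S$ has rank at most $k+2$, and rank is submultiplicative under entrywise products. The function $\psi$ takes values in $[0,1]$, has sum $M$, and is supported in $[0,qM)$. The translates in $g$ therefore have disjoint supports, and $S=(-1)^e$ on the $e$th one.

Once $\xi$ and $\eta$ are fixed, $z$ is injective in each of $u$ and $v$. This bounds the row and column means. A column is regular whenever $kM^2<v\le N-M^2$.

(b), (c) Consider any kernel $\gamma_\xi(z(x,y))$, and let $u,v$ range over all of $\mathbb Z$. This cannot decrease the spectral norm. Take the Fourier transform in the last coordinate. At frequency $\omega\in[-1/2,1/2]$, the operator becomes
$$\operatorname{diag}\big(\hat\gamma_\xi(\omega)\big)\,\mathcal E_\omega^{\otimes k},\qquad \mathcal E_\omega=\big(e^{2\pi i\omega\xi\eta}\big)_{\xi,\eta\in[M]} .$$

The large sieve (Montgomery and Vaughan, 1973) states that, for points $\alpha_r$ that are $\delta$-separated modulo one,
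$$\sum_r\Big|\sum_{\eta=1}^Mc_\eta e^{2\pi i\eta\alpha_r}\Big|^2\le(M+\delta^{-1})\sum_\eta|c_\eta|^2 .$$
Let $\omega\ne0$ and $\tau=M|\omega|$. Split $[M]$ into at most $1+2\tau$ intervals of length at most $\lfloor1/|\omega|\rfloor$. On each interval the points $\omega\xi$ are $|\omega|$-separated. Hence
$$\|\mathcal E_\omega\|_{\rm sp}^2\le(1+2\tau)(M+1/|\omega|)\le6M\max(\tau,1/\tau),$$
and the spectral norm of the kernel is at most
$$\sup_{\omega\ne0}\ \max_\xi|\hat\gamma_\xi(\omega)|\,\big(6M\max(\tau,1/\tau)\big)^{k/2}. \tag{3}$$

For (b), we have
$$|\hat g(\omega)|=M\,|\sin(\pi qM\omega)|^q\,\Big|\frac{\sin\pi M\omega}{M\sin\pi\omega}\Big|^q\le CM\min(\tau,1/\tau)^q.$$
Since $q\ge k/2$, (3) is at most $CM^{1+k/2}$. Divide by $|X|=M^kN$.

For (c), we have $|\hat\gamma_\xi(\omega)|\le C\min(W|\omega|,1,1/\tau)$. The expression in (3) is then at most $C\sqrt W$ when $\tau\le1$, and at most $C\sqrt M\le C\sqrt W$ when $\tau\ge1$. ∎

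**Proof of Lemma 3.** (a) The class $\mathcal S$ of $n\times n$ sign matrices of sign-rank at most $d$ satisfies $\log|\mathcal S|\le Cdn\log n$ (Srebro, Alon and Jaakkola, 2004). For each $s<t$, choose a member of $\mathcal S$ making the fewest errors in predicting $Y^t$ on the cells with $Y^s=1$.

Fix $\phi\in\mathcal S$, and let $Z_{ij}\in[-1,1]$ be its loss at $(i,j)$ minus the Bayes loss. The margin condition gives $\mathbb EZ_{ij}^2\le5\mathbb EZ_{ij}$, so $\mathbb Ee^{-Z_{ij}/10}\le e^{-\mathbb EZ_{ij}/20}$. Thus $\phi$ is chosen with probability at most $\exp(-\sum_{ij}\mathbb EZ_{ij}/20)$. By a union bound and integration, the pair $(s,t)$ contributes at most $20(\log|\mathcal S|+1)/n^2$ to the expected regret.

Now suppose that, at some cell, $[s,t]\subset[s',t']$ with the first interval predicted negative and the second positive. Exchange the two predictions. Up to a constant, the risk at that cell is minus the sum of $2\pi^t-\pi^s$ over the positive intervals. Since $2\pi^t-\pi^s\ge2\pi^{t'}-\pi^{s'}$, the exchange does not increase the risk. It decreases the total length of the positive intervals, so repeated exchanges end in a two-level monotonic rule.

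(b) Let stage $s+1$ belong to block $l$. Write $S_l=\operatorname{sign}Z$, where $Z_{ij}=\sum_{e\le d}u_{ie}v_{je}$ and all $|u_{ie}|,|v_{je}|\le1$. The $4d$ nonnegative rank-one matrices $(1\pm u_{ie})(1\pm v_{je})/4$ sum to the constant $d$. Both $d-Z$ and $d+Z$ are nonnegative combinations of them. Starting from the intercept $d$, we can therefore let the scores decrease with $t$ through the values $d$, $Z$ and $-d$, as required. ∎

**Proof of Theorem 1.** Take $k=1$, with $M$ a power of two chosen below. Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently and uniformly from $X^L$. Use the chain with $S_l(i,j)=S(x_{il},y_{jl})$. All constants in this proof are absolute.

The plan is to approximate the all-ones matrix in norm by a matrix supported near the $L$ decision boundaries. A low-rank intercept then cannot be small near all of them.

*Step 1: a contraction.* Let $\Gamma=|G|/\mathbb E|G|$, where the mean is over all entries. By Lemma 2(a), $\mathbb E|G|\ge3p/4$, so the Schur test gives $\|\Gamma\|\le4/3$. Put $D=\mathbf 1-\Gamma/10$, where $\mathbf 1$ is the all-ones kernel.

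Decompose $D$ with respect to the constant functions and their orthogonal complement. The constant block is $0.9$, and each of the other three blocks has norm at most $2/15$. Hence
$$\|D\|\le\big(0.81+3(2/15)^2\big)^{1/2}<0.93 .$$
We amplify this by tensor powers, as in the product property of the theta function of Lovász (1979). Telescoping gives
$$\mathbf 1=D^{\otimes L}+\frac1{10}\sum_{l=1}^LD^{\otimes(l-1)}\otimes\Gamma\otimes\mathbf 1^{\otimes(L-l)} . \tag{4}$$

*Step 2: truncation.* The entries in (4) are too large for a polynomial-size sample, so we truncate. Let $U_W$ be the uniform distribution on the integers in $[0,W)$. Then $\Gamma=\kappa NU_{2M}(z)$ for some $\kappa\in[1,4/3]$. Telescope over the widths $W=N2^{-s}$ from $N$ down to $2M$. By Lemma 2(c), this gives a finite decomposition
$$D=\sum_{s\ge0}D_s,\qquad\max|D_s|\le C2^s,\qquad\|D_s\|\le C2^{-s/2},$$
where $D_0=\mathbf 1-\kappa NU_N(z)/10$.

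Expand $D^{\otimes(l-1)}$ accordingly, and let $E_l$ be the sum of the terms with $\sigma=s_1+\dots+s_{l-1}\le m$. Use $2^{-\sigma/2}\le2^{-m/4}2^{-\sigma/4}$ for the omitted terms, and $2^\sigma\le4^m2^{-\sigma}$ for the retained ones. Summing the geometric series gives
$$\|D^{\otimes(l-1)}-E_l\|\le(7C)^L2^{-m/4},\qquad\max|E_l|\le(2C)^L4^m .$$
Take $m$ to be a large constant multiple of $L$. The first bound is then at most $4^{-L}$. The second is at most $A^L$, for a constant $A\ge1$ that does not depend on $M$.

Regard $E_l$ as a kernel on $X^L$. Let $\Gamma_l$ and $\Sigma_l$ denote $\Gamma$ and $G/\mathbb E|G|$ evaluated in coordinate $l$. Define, with entrywise products,
$$R=\mathbf 1-\frac1{10}\sum_lE_l\Gamma_l .$$
By (4), $\|R\|\le2(0.93)^L$. By Lemma 2(b), $\|\Sigma_l\|\le CM^{-1/2}$. Choose $M$ with $(2A)^{2L}\le M<2(2A)^{2L}$.

*Step 3: sampling.* For a kernel $V$, write $V_n=(V(x_i,y_j))_{i,j}$. Then
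$$\mathbb E\|V_n\|^2\le\|V\|^2+2n^{-1/2}\max|V|^2 .$$
Indeed, sampling the rows replaces the normalized operator $V^*V$ by an average of $n$ independent rank-one operators. Each has that mean and has Hilbert–Schmidt norm at most $\max|V|^2$. The expected error is therefore at most $n^{-1/2}\max|V|^2$. The same argument then applies to the columns.

We have $\max|R|\le CLA^LM$ and $\max|\Sigma_l|\le CM$. So if $L_0$ and $C_0$ are large enough, some sample satisfies
$$\|R_n\|+5A^L\sum_l\|(\Sigma_l)_n\|\le2(0.93)^L+CL2^{-L}+CLA^LMn^{-1/4}\le3(0.93)^L. \tag{5}$$
Fix such a sample.

*Step 4: the rank bound.* Suppose $\mathcal A_K$ contains a Bayes score. We may assume $K\le n$. Write $H_{ij}=\langle a_i,b_j\rangle$ and $(F_l)_{ij}=\langle a_i,c_{lj}\rangle$. From now on we use only the strict inequalities $H<S_lF_l<5H$. We may therefore perturb the $a_i$ so that any $K$ of them are linearly independent.

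For such vectors, Forster (2002, Theorem 4.1) gives an invertible linear map after which the normalized vectors satisfy $n^{-1}\sum_ia_ia_i^\top=I/K$. Apply its inverse transpose to the item vectors. Then rescale all vectors of item $j$ by a common positive number so that $|b_j|=1$. The inequalities are preserved, and
$$|a_i|=|b_j|=1,\qquad\frac1n\sum_iH_{ij}^2=\frac1K,\qquad|c_{lj}|^2=\frac Kn\sum_i(F_l)_{ij}^2\le25 .$$

Write $\langle V,Z\rangle=n^{-2}\sum_{ij}V_{ij}Z_{ij}$. If $Z_{ij}=\langle u_i,v_j\rangle$, then $|\langle V,Z\rangle|\le\|V\|\max|u_i|\max|v_j|$. The entrywise products $H^2$ and $HF_l$ have such factorizations by tensor products of the vectors above, with norm products at most $1$ and $5$. Also $\Gamma_lH^2\le\Sigma_lHF_l$ at every cell. Therefore
$$\frac1K=\langle\mathbf 1,H^2\rangle\le\|R_n\|+A^L\sum_l\langle(\Gamma_l)_n,H^2\rangle\le\|R_n\|+5A^L\sum_l\|(\Sigma_l)_n\| .$$
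By (5), $K\ge(0.93)^{-L}/3$, which is at least $1.07^L$ for large $L$. ∎

**Proof of Theorem 2.** We use Lemmas 4 and 5, proved at the end. Let $M=\lceil n^{2/(k+2)}\rceil$ and $L=\lceil C_kB^{-1}\log n\rceil$, with $C_k$ from Lemma 5. Other constants may depend on $k$ and $B$.

For $l\le L$ and $\beta\le B$, draw all points $x_i^{l\beta}$ and $y_j^{l\beta}$ independently and uniformly from $X$. Put
$$S_l(i,j)=\prod_{\beta\le B}S(x_i^{l\beta},y_j^{l\beta}),\qquad G_{l\beta}(i,j)=S_l(i,j)\,|G(x_i^{l\beta},y_j^{l\beta})| .$$
The resulting chain is $d$-simple. Up to the order of coordinates, $G_{l\beta}$ is a sample of the kernel $G\otimes S^{\otimes(B-1)}$. By Lemma 2(b), this kernel has norm at most $CM^{-1-k/2}\le C/n$.

Apply Lemma 4 to each $\pm G_{l\beta}$, and Lemma 5 to the $LB$ independent samples. For large $n$, some outcome satisfies, for all $a,b\in[0,1]^n$ and all $l,\beta$,
$$|a^\top G_{l\beta}b|\le\tfrac1{25}\,a^\top|G_{l\beta}|\,b+C\log^4n\,(\|a\|_1+\|b\|_1), \tag{6}$$
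$$\sum_{l,\beta}a^\top|G_{l\beta}|\,b\ge cp\,\|a\|_1\|b\|_1-C(\|a\|_1+\|b\|_1). \tag{7}$$
Fix that outcome. Let $f\in\mathcal A_K^+$ be incorrect at $w$ cells. We claim that
$$w\ge cpn^2/(K\log n)\qquad\text{whenever }K\le cpn/\log^5n. \tag{8}$$
We may assume $w\le n^2/(4K)$.

*Normalization.* Perturb the $a_i$ to be strictly positive while keeping every correct cell correct. A positive matrix can be scaled by rows and columns to any positive row and column sums with equal totals (Sinkhorn, 1967). Absorb the column scaling into the item vectors, so that no sign changes. We obtain
$$\sum_{e=1}^Ka_{ie}=1,\qquad\sum_{i=1}^na_{ie}=n/K .$$

At least $n/2$ items have at most $n/(2K)$ incorrect cells. Retain these items and set the vectors of the others to zero. A retained item has a correct cell, so $b_j^0\ne0$. Rescale its vectors so that $\|b^0_j\|_1=1$.

Write $(P_l)_{ij}=\langle a_i,c_{lj}\rangle$ with $c_{lj}\ge0$. For a retained item, the users at correct cells carry mass at least $n/(2K)$ in each coordinate. Summing $P_l<4H$ over those users gives $\|c_{lj}\|_1\le8$. In particular, $0\le H\le1$ and $0\le P_l\le8$ at every cell.

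*Upper bound.* For each coordinate $e$, apply (6) to the pairs $(a_{\cdot e},b^0_{\cdot e})$ and $(a_{\cdot e},c_{l\cdot e}/8)$. In each of the two families, the $\ell_1$ norms sum over $e$ to at most $2n$. Hence
$$\sum_{i,j}|G_{l\beta}|\Big(S_lF_l-\frac{3H+2P_l}{25}\Big)\le Cn\log^4n .$$
By (2), the bracket is at least $H-11H/25\ge H/2$ at a correct cell of a retained item. It is zero for a discarded item, and at least $H/2-21$ everywhere. Thus
$$\sum_{i,j}|G_{l\beta}|H\le C(n\log^4n+w).$$

*Lower bound.* Apply (7) to $(a_{\cdot e},b^0_{\cdot e})$ and sum over $e$. This gives
$$\sum_{l,\beta}\sum_{i,j}|G_{l\beta}|H\ge\frac{cpn^2}{2K}-Cn .$$

Since $LB\le C\log n$, the two bounds imply (8) after decreasing $c$. By Lemma 1, $\operatorname{reg}(f)\ge32^{-L}w/(5n^2)$. Finally, $p\asymp n^{-2/(k+2)}$ and $32^{-L}\ge n^{-4C_k/B}/32$. ∎

**Proof of Theorem 3.** Take $k=1$. Label both users and items by $X$, repeating labels if $n>8M^3$. Each of the two stages is passed with conditional probability $0.9$ where $S=1$ and $0.4$ where $S=-1$. This chain is $3$-simple, and all three Bayes rules equal $S$. With $H=h^0$ and $P=h^1+h^2$, a Bayes score satisfies
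$$0\le P<H\ \text{ where }S=1,\qquad P>2H\ \text{ where }S=-1. \tag{9}$$

Choose the parameters
$$\ell=\lfloor e^{c_0(\log n)^{1/3}}\rfloor,\quad r=\lfloor\log_2\ell\rfloor+1,\quad\kappa=200\ell,\quad m=C_1\ell r\kappa^{2r+2},\quad M=m^r,$$
where $C_1$ is a large integer constant. Then $\log M=O(\log^3\ell)$, so $8M^3\le n$ if $c_0$ is small.

Keep one user for each label, and consider the items $y=(\eta,v)$ with $M^2<v\le2M^2$. Let $\rho_y^+$ be the uniform distribution on the $M^2$ users with $z\in[0,M)$. Let $\rho^-_y$ be uniform on the $M^2$ users with $z\in[M,2M)$. Then $S(\cdot,y)=\pm1$ on the support of $\rho_y^\pm$.

For $0\le j\le r$, partition these items into nested *level-$j$ boxes* with side lengths $Mm^{-j}$ in $\eta$ and $M^2m^{-j}$ in $v$.

*Step 1: stability.* Fix a set $A$ of users and a level-$j$ box with $j<r$. Let $y$ be uniform in that box. Let $\mu_y(A)$ be the average of $\rho^+_{y'}(A)$ over the level-$(j+1)$ box containing $y$. We claim that
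$$\mathbb E\big(\rho_y^\pm(A)-\mu_y(A)\big)^2\le C/m. \tag{10}$$

Put $\delta=m^{-j}$. The box has $\delta^2M^3$ items. Their measures involve at most $4\delta M^3$ users, so we may assume $|A|\le4\delta M^3$.

Fix a shift $y'-y=(\eta',v')$ with $|\eta'|<\delta M/m$ and $|v'|<\delta M^2/m$. Then
$$\rho^\pm_y(A)-\rho^+_{y'}(A)=M^{-1}\sum_{x\in A}\gamma_\xi(z(x,y)),$$
where $\gamma_\xi$ is as in Lemma 2(c) with $W=4\delta M^2/m$. The sum of the squares of these differences, over $y$ with $y$ and $y'$ in the box, is at most $C(\delta/m)|A|\le C\delta^2M^3/m$. The number of shifts is at most four times the size of a level-$(j+1)$ box. Jensen's inequality now gives (10).

*Step 2: deleting light sets.* We claim that, for any user sets $A_1,\dots,A_\ell$, there are an item $y$ and a user set $U$ with $\rho^\pm_y(U)\ge0.99$ such that, for every $e$,
$$A_e\cap U=\emptyset,\quad\text{or the two masses }\rho^\pm_y(A_e\cap U)\text{ are positive and within a factor }1.05. \tag{11}$$
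Deleting light sets is an idea of Impagliazzo and Williams (2010). Here it is done in $r$ rounds, each at a finer scale.

Draw $y$ uniformly. Start with $U_0=X$, $\theta_0=1$ and all sets pending. In round $j=0,\dots,r-1$, compute for each pending set the average $\mu_e=\mu_y(A_e\cap U_j)$ over the level-$(j+1)$ box. Choose $\theta_{j+1}\in\{\theta_j,\theta_j/\kappa\}$ so that at most half of these averages lie in $(\theta_{j+1}/\kappa,\theta_{j+1}]$. This is possible because the two candidate intervals are disjoint. Then proceed as follows.

- Accept the pending sets with $\mu_e>\theta_{j+1}$.
- Delete the pending sets with $\mu_e\le\theta_{j+1}/\kappa$, removing their users from $U_j$ to form $U_{j+1}$.
- Leave the other sets pending.

No set is pending after $r$ rounds. Let $U=U_r$.

The state before round $j$ depends only on the level-$j$ box of $y$, so (10) applies conditionally on that box. By Chebyshev's inequality, a union bound and the choice of $m$, some $y$ satisfies
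$$|\rho_y^\pm(A_e\cap U_j)-\mu_e|\le\kappa^{-r-1}\le\theta_{j+1}/\kappa$$
in every round and for every pending set.

For this $y$, a set deleted in round $j$ removes mass at most $2\theta_{j+1}/\kappa$ from either measure. All deletions from round $j$ onward therefore remove at most $\theta_{j+1}/100$. So an accepted set has $\rho^\pm_y(A_e\cap U)\in[0.98\mu_e,1.02\mu_e]$, and $\rho^\pm_y(U)\ge0.99$. This proves (11).

*Step 3: conclusion.* There are at most $CK\log Q$ nonempty sets of the form $\{i:1.1^s\le a_{ie}<1.1^{s+1}\}$ with $s\in\mathbb Z$. Suppose $CK\log Q\le\ell$, and apply Step 2 to these sets.

For each coordinate of $a$, its integrals over $U$ against $\rho_y^+$ and $\rho_y^-$ are within a factor $1.1\times1.05<1.2$. The same holds for the nonnegative combinations $H(\cdot,y)$ and $P(\cdot,y)$. By (9),
$$2\int_UH\,d\rho^-_y\le\int_UP\,d\rho^-_y\le1.2\int_UP\,d\rho^+_y<1.2\int_UH\,d\rho^+_y\le1.44\int_UH\,d\rho^-_y .$$
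This is a contradiction, so $K\log Q>\ell/C$. ∎

It remains to prove the two sampling lemmas used for Theorem 2. The first uses subsampling in the manner of cut-norm arguments such as that of Alon, Fernandez de la Vega, Kannan and Karpinski (2003).

**Lemma 4.** *Let $C'\ge1$. Let $V$ be a kernel on a set of at most $n^{C'}$ points, with $|V|\le1$ and $\|V\|\le C'/n$. Form $V_n$ from $n$ independent uniform rows and $n$ independent uniform columns. With probability at least $1-2/n$, all $a,b\in[0,1]^n$ satisfy*
$$a^\top V_nb\le\tfrac1{25}\,a^\top|V_n|\,b+C\log^4n\,(\|a\|_1+\|b\|_1),$$
*where $C$ depends only on $C'$.*

**Proof of Lemma 4.** Let $\mu$ and $\nu$ be measures of total mass $n$ on the rows and columns. Call the pair *$(\gamma,\Theta)$-balanced* if, for all sets $I$ and $I'$,
$$\int_{I\times I'}(V-\gamma|V|)\,d\mu\,d\nu\le\Theta\big(\mu(I)+\nu(I')\big).$$
The norm bound shows that the uniform measures of mass $n$ are $(0,C')$-balanced.

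Put $\epsilon=1/100$. Suppose the pair is $(\gamma,\Theta)$-balanced, with $0\le\gamma\le1/2$ and $\Theta\ge1$. Replace $\nu$ by the counting measure $\nu'$ of $n$ independent draws from $\nu/n$. We show that, with probability at least $1-1/n$, the new pair is
$$\big(\gamma+2\epsilon,\ C\log n\,(\Theta+\log^2n)\big)\text{-balanced}. \tag{12}$$
Applying this to the columns and then to the rows proves the lemma for $0$–$1$ vectors. The inequality is affine in each of $a$ and $b$, so it extends to $[0,1]^n$.

For $J\ge1$, consider all superlevel sets of sums of $J$ rows of $V-(\gamma+\epsilon)|V|$, allowing repeated rows. There are at most $n^{CJ}$ such sets. Each set $U$ satisfies $\mathbb Ee^{\nu'(U)}\le e^{2\nu(U)}$. So with probability at least $1-1/n$, for all $J$ and all these sets,
$$\nu'(U)\le2\nu(U)+CJ\log n. \tag{13}$$

Assume (13). Fix a row set $I$, let $m=\mu(I)$, and put
$$v^\gamma(y)=\int_I(V-\gamma|V|)(x,y)\,d\mu(x).$$
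Let $4\Theta\le\lambda\le m$. Draw $J=\lceil Cm\log n/\lambda\rceil$ rows independently from $\mu$ conditioned on $I$. Let $\hat v$ be $m/J$ times the sum of these rows of $V-(\gamma+\epsilon)|V|$.

At a column $y$, each summand has modulus at most $2$ and variance at most $(4/m)\int_I|V|\,d\mu$. By Bernstein's inequality and a union bound over columns, some choice of rows gives
$$|\hat v-v^{\gamma+\epsilon}|\le\epsilon\int_I|V|\,d\mu+\lambda/4$$
at every column. The set $U=\{\hat v\ge3\lambda/4\}$ then satisfies
$$\{v^{\gamma+2\epsilon}\ge\lambda\}\subset U\subset\{v^\gamma\ge\lambda/2\}.$$
Balance on $I\times U$ gives $\nu(U)\le4\Theta m/\lambda$. By (13),
$$\nu'\{v^{\gamma+2\epsilon}\ge\lambda\}\le C(\Theta+\log^2n)\,m/\lambda .$$

Since $v^{\gamma+2\epsilon}\le m\le n$, only $O(\log n)$ of the values $\lambda=4\Theta2^s$, $s\ge0$, matter. Summing over them gives, for every $I'$,
$$\int_{I'}v^{\gamma+2\epsilon}\,d\nu'\le4\Theta\,\nu'(I')+C\log n\,(\Theta+\log^2n)\,m .$$
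This is (12). ∎

**Lemma 5.** *There are positive constants $C_k,c,C$ depending only on $k$ with the following property. Let $\bar G$ be the sum of at least $C_k\log n$ independent $n\times n$ samples of $|G|$. With probability at least $1-1/n$, all $a,b\in[0,1]^n$ satisfy*
$$a^\top\bar Gb\ge cp\,\|a\|_1\|b\|_1-C(\|a\|_1+\|b\|_1).$$

**Proof of Lemma 5.** Call $x$ and $y$ adjacent if $|G(x,y)|\ge c_0=1/(2q(q+1))$. By Lemma 2(a), between $M/2$ and $q(q+1)M$ integers $z$ have $|g(z)|\ge c_0$. So each regular column is adjacent to at least a fraction $p/2$ of the rows. Each row is adjacent to at most a fraction $q(q+1)p$ of the columns.

Draw rows one at a time, and track the set of columns that have no neighbor yet. Suppose this set has density at least $1/2$. Its regular columns then have density at least $1/4$, so the next row reduces its density by at least $p/8$ in expectation. Hence the reduction is at least $p/16$ with conditional probability at least $c_1=1/(16q(q+1))$.

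Let $s=\lceil20/(c_1p)\rceil$. By a Chernoff bound, the density is below $1/2$ after $s$ rows, except with probability $e^{-c_1s/8}$. So $s$ random rows and $s$ random columns contain no adjacent pair with probability at most
$$e^{-c_1s/8}+2^{-s}\le e^{-c_2s},$$
where $c_2>0$ depends only on $k$.

Take $C_k=3/c_2$, and apply a union bound over at most $n^{2s}$ submatrices. With probability at least $1-1/n$, every $s\times s$ submatrix of $\bar G$ has an entry at least $c_0$. By choosing entries greedily in distinct rows and columns, every $2s\times2s$ submatrix then has at least $s$ such entries. Averaging gives
$$\sum_{I\times I'}\bar G\ge\frac{c_0}{4s}|I||I'|\qquad\text{whenever }|I|,|I'|\ge2s .$$
If either set is smaller, the claimed bound is nonpositive for large enough $C$. This proves the lemma for $0$–$1$ vectors, and it extends to $[0,1]^n$ as in Lemma 4. ∎
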